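\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ladd}{\Lambda_{\mathrm{add}}}
\newcommand{\Lsm}{\Lambda_{\mathrm{submod}}}
\newcommand{\Lxos}{\Lambda_{\mathrm{XOS}}}
\newcommand{\Lsub}{\Lambda_{\mathrm{subadd}}}

\begin{document}

\title{Joint and Approximate Dominance of Maximin Shares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $l$-out-of-$d$ maximin share is the value that an agent secures by splitting a set of goods into $d$ parts and keeping the worst union of $l$ of them. Segal-Halevi (2019) determined when one such share is always at least as large as another. We extend this characterization in two directions.

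First, for monotone valuations, dominance is the only constraint on the shares: any non-negative values assigned to finitely many shares, consistently with dominance, are attained by a single valuation. This is false for additive valuations.

Second, we study the largest factor by which the $l'$-out-of-$d'$ share can exceed the $l$-out-of-$d$ share. It is infinite if $d'-l'<d-l$. Otherwise, we give it in closed form for additive valuations, and prove that for subadditive valuations it lies between $\lceil\gamma\rceil$ and $9\gamma+3$, where $\gamma=(l'/d')/(l/d)$. We determine the subadditive factor exactly when $l=1$ or $l=d-1$.
\end{abstract}

\section{Introduction}
Budish \cite{budish} proposed to judge a bundle of indivisible goods by comparing it with what its owner could secure as the divider in a game of divide-and-choose. Babaioff, Nisan and Talgam-Cohen \cite{bnt} adapted this test to unequal entitlements. An agent entitled to a fraction $a$ of the goods may claim her \emph{$l$-out-of-$d$ maximin share} whenever $l/d\leq a$. This share, denoted $\mu_{l,d}$, is the value she secures by forming $d$ parts and receiving the worst union of $l$ of them.

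Suppose Dana inherits 60\% of an estate. Among her claims are $\mu_{1,2}$, $\mu_{3,5}$ and $\mu_{7,12}$. Which is largest depends on the estate. With two items of value $1$, the three shares are $1,0,0$. With five such items they are $2,3,0$, and with twelve they are $6,6,7$.

A pair $(l,d)$ \emph{dominates} $(l',d')$ if $\mu_{l,d}\geq\mu_{l',d'}$ for every monotone valuation. Segal-Halevi \cite{sh} proved that this happens exactly when the inequality holds for $d'$ identical items. None of Dana's three pairs dominates another, and this leaves her with two questions.

The first is whether several claims can together imply a claim that none of them implies alone. If her valuation is additive, they can: a bundle that meets both $\mu_{1,2}$ and $\mu_{7,12}$ always meets $\mu_{3,5}$ (Example \ref{ex:hidden}). For general monotone valuations, we show that they cannot. In fact, \emph{every} assignment of non-negative values to finitely many shares that respects dominance is attained by some valuation (Theorem \ref{thm:joint}). This extends the characterization in \cite{sh} from comparisons between two shares to arbitrary relations among finitely many.

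The second question is how much she may lose by checking one claim instead of another. Call the least $\Lambda$ for which $\mu_{l',d'}\leq\Lambda\,\mu_{l,d}$ holds throughout a class of valuations the \emph{dominance factor} of that class. If $d'-l'<d-l$, the factor is infinite even for additive valuations. Suppose that $d'-l'\geq d-l$, and let $\gamma:=(l'/d')/(l/d)$. We prove the following.
\begin{itemize}
\item For additive valuations, the factor is given by a closed formula (Theorem \ref{thm:add}). For example, $\mu_{7,12}\leq\frac65\mu_{1,2}$, and $\frac65$ is optimal.
\item For subadditive valuations, the factor lies between $\lceil\gamma\rceil$ and $9\gamma+3$. For $0<\eps\leq1$, it is at most $\lceil(1+\eps)\gamma\rceil$ once $d'-l'\geq1800d/\eps^3$. If $l=1$ or $l=d-1$, it is exactly the additive factor rounded up (Theorem \ref{thm:sub}).
\item For submodular and XOS valuations, the factor is $\max(1,\gamma)+o(1)$ when $(l,d)$ is fixed and $d'-l'\to\infty$ (Proposition \ref{prop:xos}).
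\end{itemize}
The subadditive bound takes the most work. Making each of the $d$ parts valuable does not suffice, since a union of $l$ parts may be worth no more than one of them. All $\binom dl$ unions must be controlled at once.

\section{Notation}
Write $[n]:=\{1,\dots,n\}$ and $z_+:=\max(z,0)$. A \emph{valuation} on a finite set $X$ is a function $V:2^X\to\mathbb{R}_{\geq0}$ with $V(\emptyset)=0$ and $V(S)\leq V(T)$ for $S\subseteq T$. Every monotone ordering of the subsets of $X$, as used in \cite{sh}, is represented by a valuation. A valuation is:
\begin{itemize}
\item \emph{additive} if $V(S)=\sum_{x\in S}V(\{x\})$;
\item \emph{submodular} if $V(S\cup T)+V(S\cap T)\leq V(S)+V(T)$;
\item \emph{XOS} if it is the pointwise maximum of finitely many additive valuations;
\item \emph{subadditive} if $V(S\cup T)\leq V(S)+V(T)$.
\end{itemize}
Each of these classes is contained in the next.

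A \emph{pair} is a pair of integers $(l,d)$ with $1\leq l\leq d$. A \emph{$d$-partition} is a partition into $d$ parts, which may be empty. An \emph{$l$-union} of it is a union of $l$ of these parts. The maximin share is
\[
\mu_{l,d}(V):=\max_{\text{$d$-partitions $\mathbf{Y}$ of $X$}}\ \ \min_{\text{$l$-unions $Z$ of $\mathbf{Y}$}}V(Z).
\]
For two pairs $(l,d)$ and $(l',d')$, we abbreviate
\[
g:=d-l,\qquad g':=d'-l',\qquad \alpha:=l/d,\qquad \alpha':=l'/d',\qquad \gamma:=\alpha'/\alpha.
\]
The dominance factor of a class is the least $\Lambda\geq0$ such that $\mu_{l',d'}(V)\leq\Lambda\,\mu_{l,d}(V)$ for every $V$ in the class, or $\infty$ if there is no such $\Lambda$. The four classes give factors $\Ladd\leq\Lsm\leq\Lxos\leq\Lsub$.

To \emph{deal} a list into $d$ parts is to hand out its entries cyclically, like playing cards. For every $m$, each $l$-union then contains at least
\[
f(m)=f_{l,d}(m):=l\lfloor m/d\rfloor+\big((m\bmod d)-g\big)_+
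\]
of the first $m$ entries. This is the total size of the $l$ smallest parts when $m$ objects are split as evenly as possible. It is also the value of $\mu_{l,d}$ for $m$ items of additive value $1$. The formula gives $f(m)=(m-g)_+$ for $m\leq d$, and for all $m\geq0$,
\begin{equation}\label{eq:f}
\alpha(m-g)_+\leq f(m)\leq\alpha m,\qquad\qquad f(m)\geq\min(l,m-g).
\end{equation}
If $d'=qd-r$ with $0\leq r<d$, then $f(d')=ql-\min(l,r)$. So the characterization of Segal-Halevi \cite[Lemma 3.1]{sh} reads:
\begin{equation}\label{eq:sh}
(l,d)\text{ dominates }(l',d')\iff f_{l,d}(d')\geq l'.
\end{equation}

\section{Characterization of joint dominance}

\begin{theorem}\label{thm:joint}
Let $p_1,\dots,p_N$ be pairs and let $a_1,\dots,a_N\geq0$. There is a valuation $V$ with $\mu_{p_i}(V)=a_i$ for all $i$ if and only if $a_j\geq a_i$ whenever $p_j$ dominates $p_i$.
\end{theorem}

In the running example, $(\mu_{1,2},\mu_{3,5},\mu_{7,12})$ can therefore be any triple of non-negative numbers.

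Write $p_i=(l_i,d_i)$. The items will be the points of the grid $X:=[d_1]\times\dots\times[d_N]$. An \emph{$i$-slice} is one of the $d_i$ sets obtained by fixing coordinate $i$. For a single $i$, counting shows that every $d$-partition has an $l$-union containing at most $f_{l,d}(d_i)$ whole $i$-slices. We need one union that does this for all $i$ simultaneously.

\begin{lemma}\label{lem:grid}
For every pair $(l,d)$, every $d$-partition $(Y_1,\dots,Y_d)$ of the grid has an $l$-union that contains at most $f_{l,d}(d_i)$ whole $i$-slices for each $i\in[N]$.
\end{lemma}
\begin{proof}
We use downward induction on $l$. For $l=d$ the claim holds since $f_{d,d}(d_i)=d_i$. Suppose $U=\bigcup_{c\in I}Y_c$ satisfies the claim, where $|I|=l\geq2$. Let $A_i$ be the set of $i$-slices contained in $U$.

We show that some $Y_c$ with $c\in I$ meets at least $|A_i|/l$ slices of $A_i$ for every $i$. Otherwise, assign to each $c\in I$ an index $i(c)$ for which this fails. For each assigned index $i$, the parts with $i(c)=i$ together meet fewer than $|A_i|$ slices of $A_i$. Choose a slice $L_i\in A_i$ that they all miss. The chosen slices fix different coordinates, so they have a common point. This point is in $U$, hence in some $Y_c$ with $c\in I$. Then $Y_c$ meets $L_{i(c)}$, a contradiction.

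Remove such a part from $U$. Since $z-\lceil z/l\rceil$ is non-decreasing on the integers, the number of whole $i$-slices that remain is at most
\[
|A_i|-\left\lceil\frac{|A_i|}{l}\right\rceil
\leq f_{l,d}(d_i)-\left\lceil\frac{f_{l,d}(d_i)}{l}\right\rceil
=f_{l-1,d}(d_i).
\]
The equality holds because the sizes in an even split differ by at most one, so the largest of the $l$ smallest sizes is their average rounded up.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:joint}]
~\\
\textbf{If part.}
For $S\subseteq X$, let $V(S)$ be the largest $a_i$ such that $S$ contains at least $l_i$ whole $i$-slices, or $0$ if there is no such $i$. This is a valuation. Fix $j\in[N]$. The partition into $j$-slices shows that $\mu_{p_j}(V)\geq a_j$.

Given any $d_j$-partition, take the $l_j$-union $U$ provided by Lemma \ref{lem:grid}. If $U$ contains at least $l_i$ whole $i$-slices, then $f_{l_j,d_j}(d_i)\geq l_i$. By \eqref{eq:sh}, $p_j$ then dominates $p_i$, so $a_i\leq a_j$. Hence $V(U)\leq a_j$, which gives $\mu_{p_j}(V)\leq a_j$.

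\medskip\noindent
\textbf{Only-if part.}
This is the definition of dominance.
\end{proof}

\begin{corollary}\label{cor:joint}
(a) Let $P,Q$ be non-empty finite sets of pairs. The inequality $\max_{p\in P}\mu_p\geq\min_{q\in Q}\mu_q$ holds for all valuations if and only if some pair in $P$ dominates some pair in $Q$.

(b) If no pair in the list $p_1,\dots,p_N$ dominates a later one, then some submodular valuation satisfies $\mu_{p_1}<\dots<\mu_{p_N}$.
\end{corollary}
\begin{proof}
(a) Sufficiency is immediate. For necessity, give a pair in $P\cup Q$ the value $1$ if it dominates a pair in $Q$, and $0$ otherwise. Dominance is transitive, so Theorem \ref{thm:joint} realizes these values. All pairs in $Q$ have value $1$, so the inequality forces a pair in $P$ to have value $1$.

(b) The construction above with $a_i=i$ gives an integer-valued $V$. The valuation $W(S):=(|X|+1)V(S)+|S|$ ranks the shares in the same strict order, and so does $1-2^{-W}$. The latter is submodular: for $S\subsetneq T$ and $x\notin T$, the marginal value of $x$ is at least $2^{-W(S)-1}$ at $S$, and at most $2^{-W(T)}\leq2^{-W(S)-1}$ at $T$.
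\end{proof}

Both parts of the corollary fail for additive valuations.

\begin{example}\label{ex:hidden}
Every additive $V$ satisfies $\mu_{3,5}\geq\min(\mu_{1,2},\mu_{7,12})$. To see this, take a partition attaining $\mu_{7,12}$. Group its six best bundles into three parts of two bundles each, and its six worst bundles into two parts of three bundles each. A union of three of these five parts either contains at least seven bundles, or consists of the six best ones. In the first case it is worth at least $\mu_{7,12}$. In the second it is worth at least $V(X)/2\geq\mu_{1,2}$.
\end{example}

\section{Approximate dominance for additive valuations}

\begin{theorem}\label{thm:add}
Let $\lambda\geq0$. The inequality $\mu_{l',d'}\leq\lambda\,\mu_{l,d}$ holds for all additive valuations if and only if
\begin{equation}\label{eq:cond}
\lambda f(m)\geq m-g'\qquad\text{for all }m\in[d'].
\end{equation}
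Consequently, $\Ladd=\infty$ if $g'<g$. If $g'\geq g$ and $j:=\lfloor(d'-g)/d\rfloor$, then
\[
\Ladd=\max\left\{\frac{l'}{f(d')},\ \frac{jd+g-g'}{jl}\right\}\geq\gamma,
\]
where the second term is omitted when $j=0$.
\end{theorem}

For $(l,d)=(1,2)$ and $(l',d')=(7,12)$, the two terms are $7/6$ and $6/5$. The worst case consists of eleven identical items, whereas \eqref{eq:sh} tests twelve.

\begin{lemma}\label{lem:deal}
Let $s\geq0$ be an integer and $\lambda\geq0$, with $\lambda f(m)\geq m-s$ for all $m\in[n]$. Deal a list of objects with weights $z_1\geq\dots\geq z_n\geq0$ into $d$ parts. Then the weight $z(S)$ of each $l$-union $S$ satisfies $\lambda z(S)\geq\sum_{i>s}z_i$.
\end{lemma}
\begin{proof}
Put $z_{n+1}:=0$. Since $|S\cap[m]|\geq f(m)$, summation by parts gives
\[
\lambda z(S)=\sum_{m=1}^n\lambda|S\cap[m]|\,(z_m-z_{m+1})
\geq\sum_{m=1}^n(m-s)_+(z_m-z_{m+1})=\sum_{i>s}z_i.\qedhere
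\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:add}]
~\\
\textbf{If part.}
Take a partition attaining $\mu_{l',d'}$, with bundle values $z_1\geq\dots\geq z_{d'}$. Then $\mu_{l',d'}=\sum_{i>g'}z_i$. Deal these bundles into $d$ parts and apply Lemma \ref{lem:deal} with $s=g'$.

\medskip\noindent
\textbf{Only-if part.}
With $m\leq d'$ items of value $1$, we have $\mu_{l,d}=f(m)$ and $\mu_{l',d'}=(m-g')_+$.

\medskip\noindent
\textbf{The formula.}
If $g'<g$, then \eqref{eq:cond} fails at $m=g'+1$, where $f(m)=0$. Suppose $g'\geq g$. The inequality in \eqref{eq:cond} is then automatic for $m\leq g$.

Between $id+g$ and $(i+1)d+g$, the function $f$ starts at $il$, increases by $1$ for $l$ steps, and then stays constant. It is thus concave on each such interval. Hence it suffices to test $m=d'$ and $m=id+g$ for $0\leq i\leq j$. At the latter points the condition is $\lambda il\geq id+g-g'$. This is affine in $i$ and true for $i=0$, so only $i=j$ needs testing. The two remaining tests give the formula. Finally, $l'/f(d')\geq\gamma$ by \eqref{eq:f}.
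\end{proof}

\section{Approximate dominance for subadditive valuations}

If $g'<g$, then all four factors are infinite by Theorem \ref{thm:add}. In every other case, the next theorem determines $\Lsub$ up to a factor of $12$.

\begin{theorem}\label{thm:sub}
Suppose $g'\geq g$.

(a) $\lceil\gamma\rceil\leq\lceil\Ladd\rceil\leq\Lsub\leq9\gamma+3$.

(b) If $0<\eps\leq1$ and $g'\geq1800d/\eps^3$, then $\Lsub\leq\lceil(1+\eps)\gamma\rceil$.

(c) If $l=1$ or $l=d-1$, then $\Lsub=\lceil\Ladd\rceil$.
\end{theorem}

In the running example, part (c) gives $\mu_{7,12}\leq2\mu_{1,2}$ for subadditive valuations, and $2$ is optimal.

The upper bounds reduce to a covering problem. Call a family $\F\subseteq2^{[n]}$ \emph{unavoidable} if it is closed under taking subsets and every $d$-partition of $[n]$ has an $l$-union in $\F$. Given $V$, let $(Y_1,\dots,Y_{d'})$ attain $\mu_{l',d'}(V)$, write $Y_S:=\bigcup_{x\in S}Y_x$, and define
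\begin{equation}\label{eq:family}
\F:=\{S\subseteq[d']:\ V(Y_S)\leq\mu_{l,d}(V)\}.
\end{equation}
This family is unavoidable by the definition of $\mu_{l,d}$. If $V$ is subadditive and $t$ members of $\F$ together cover at least $l'$ elements, then $\mu_{l',d'}(V)\leq t\,\mu_{l,d}(V)$. Here and below, members may be repeated.

\subsection{A covering lemma}

\begin{lemma}\label{lem:cover}
Let $l<d$, let $\F\subseteq2^{[n]}$ be unavoidable, and let $C\geq4$ and $t\geq1$ be integers. Some $t$ members of $\F$ have a union of size at least
\[
\min\{1,(1-3/C)t\alpha\}\cdot n-3C^2tl.
\]
\end{lemma}

Note that the error term does not depend on $n$. The proof has three steps. We find a random member of $\F$ that contains most elements with probability about $\alpha$ or more. We show that these probabilities change little as the member is revealed element by element. We then generate $t$ such members together, so that they overlap little.

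For a distribution $\nu$ on $2^{[n]}$, let $y_x$ be the probability that $x$ belongs to a set drawn from $\nu$. For $S$ in the support of $\nu$, let
\[
\eta_x(S):=\Pr_{T\sim\nu}\big[x\in T\ \big|\ T\cap[x-1]=S\cap[x-1]\big].
\]
Thus $\E_\nu\,\eta_x=y_x$. Let $\pi_\theta$ be the distribution that includes each element independently with probability $\theta$. Inequalities between measures are pointwise.

\begin{lemma}\label{lem:dist}
Under the assumptions of Lemma \ref{lem:cover}, there is a distribution $\nu$ on $\F$ with
\[
\nu\leq\binom{Cd}{Cl}\pi_\alpha
\qquad\text{and}\qquad
\sum_{x=1}^n\big((1-2/C)\alpha-y_x\big)_+\leq\frac{Cl}{4}.
\]
\end{lemma}
\begin{proof}
The distributions on $\F$ that satisfy the first inequality form a compact convex set $\mathcal{D}$. The sum in the second inequality is the maximum, over $w\in[0,1]^n$, of $\sum_xw_x((1-2/C)\alpha-y_x)$. This expression is affine in each of $w$ and $\nu$. By the minimax theorem, it suffices to find, for each $w\in[0,1]^n$, some $\nu\in\mathcal{D}$ with
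\begin{equation}\label{eq:weight}
\E_{S\sim\nu}\,w(S)\geq(1-2/C)\alpha W-Cl/4,\qquad\text{where }W:=\sum_xw_x.
\end{equation}

Throw the elements independently and uniformly into $Cd$ cells. Let $z_c$ be the weight of cell $c$. Deal the cells, from heaviest to lightest, into $d$ parts, so that each part gets $C$ cells. Choose an $l$-union $S\in\F$ of this partition, and let $\nu$ be the distribution of $S$.

The set $S$ is a union of $Cl$ cells, and the union of any \emph{fixed} $Cl$ cells has distribution $\pi_\alpha$. A union bound therefore gives $\nu\in\mathcal{D}$.

Let $H$ be the total weight of the $d$ heaviest cells. By \eqref{eq:f}, Lemma \ref{lem:deal} applies with $\lambda=1/\alpha$ and $s=d$, so $w(S)\geq\alpha(W-H)$. By Cauchy--Schwarz,
\[
H\leq\frac WC+\Big(d\sum_c\Big(z_c-\frac W{Cd}\Big)^2\Big)^{1/2}.
\]
We have $\E z_c=W/(Cd)$ and $\sum_c\Var z_c\leq\sum_xw_x^2\leq W$. Hence
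\[
\E H\leq W/C+\sqrt{dW}\leq2W/C+Cd/4,
\]
which proves \eqref{eq:weight}.
\end{proof}

\begin{lemma}\label{lem:entropy}
If $0<\theta<1$ and a distribution $\nu$ satisfies $\nu\leq K\pi_\theta$, then
\[
\sum_{x=1}^n\E_\nu(\eta_x-\theta)^2\leq\frac{2\ln K}{1+\ln(1/\theta)}.
\]
\end{lemma}
\begin{proof}
Let $D(u):=u\ln\frac u\theta+(1-u)\ln\frac{1-u}{1-\theta}$. The chain rule for relative entropy gives
\[
\sum_x\E_\nu D(\eta_x)=\E_{S\sim\nu}\ln\frac{\nu(S)}{\pi_\theta(S)}\leq\ln K.
\]
For $0<u<1$, Taylor's formula gives
\[
D(u)=(u-\theta)^2\int_0^1\frac{1-s}{q_s(1-q_s)}\,ds,\qquad q_s:=\theta+s(u-\theta).
\]
As $q_s(1-q_s)\leq1/4$, the integral is at least $2$. As $q_s(1-q_s)\leq\theta+s$, it is also at least $(1+\theta)\ln(1+1/\theta)-1\geq\ln(1/\theta)-1$. Averaging the two bounds yields $D(u)\geq\frac12(1+\ln(1/\theta))(u-\theta)^2$. By continuity this holds on $[0,1]$, and the lemma follows.
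\end{proof}

\begin{lemma}\label{lem:couple}
For every distribution $\nu$ on $2^{[n]}$ and every $t\geq1$, there are jointly distributed sets $S_1,\dots,S_t$, each with distribution $\nu$, such that:

(i) $\Pr[x\in\bigcup_iS_i]=\E\min\{1,\sum_i\eta_x(S_i)\}$ for every $x$;

(ii) $\Var\sum_ih(S_i)\leq2t\Var_\nu h$ for every real function $h$ on the support of $\nu$.
\end{lemma}
\begin{proof}
We use the following rounding of a vector $u\in[0,1]^t$ \cite{deville,srinivasan}. While two coordinates are fractional, add a random amount $\delta$ to one and subtract it from the other. Here $\delta$ has mean zero and takes the two extreme values that keep both coordinates in $[0,1]$, so at least one of them becomes integral. If a single fractional coordinate remains, round it to $1$ with probability equal to its value, and to $0$ otherwise.

The outcome $\xi\in\{0,1\}^t$ satisfies $\E\xi=u$. All steps on two coordinates preserve the sum, so $\Pr[\xi\neq0]=\min\{1,\sum_iu_i\}$. Each increment $\Delta$ has at most two non-zero coordinates, so $(\sum_ib_i\Delta_i)^2\leq2\sum_ib_i^2\Delta_i^2$ for all $b\in\mathbb{R}^t$. The increments are martingale differences. Taking expectations and summing over the steps gives
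\begin{equation}\label{eq:round}
\Var\sum_ib_i\xi_i\leq2\sum_ib_i^2\Var\xi_i=2\sum_ib_i^2u_i(1-u_i).
\end{equation}

Now build the sets by processing $x=1,\dots,n$ in order. At step $x$, the vector $(\eta_x(S_1),\dots,\eta_x(S_t))$ is already determined. Round it with fresh randomness, and put $x$ in $S_i$ if $\xi_i=1$. Given the entire past, $x$ enters $S_i$ with probability $\eta_x(S_i)$. So each $S_i$ has distribution $\nu$, and (i) holds.

For (ii), expand $h$ by its conditional expectations under $\nu$:
\[
h(S)=\E_\nu h+\sum_xb_x(S)\big(\mathbf{1}_{x\in S}-\eta_x(S)\big),
\]
where $b_x(S)$ depends only on $S\cap[x-1]$. The terms are orthogonal, so $\Var_\nu h=\sum_x\E_\nu[b_x^2\,\eta_x(1-\eta_x)]$. In the joint process, the variables
\[
M_x:=\sum_ib_x(S_i)\big(\mathbf{1}_{x\in S_i}-\eta_x(S_i)\big)
\]
are martingale differences with sum $\sum_ih(S_i)-t\,\E_\nu h$. Applying \eqref{eq:round} conditionally on the past gives $\E M_x^2\leq2t\,\E_\nu[b_x^2\,\eta_x(1-\eta_x)]$. Summing over $x$ proves (ii).
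\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cover}]
Take $\nu$ from Lemma \ref{lem:dist} and $S_1,\dots,S_t$ from Lemma \ref{lem:couple}. Let $Z_x:=\sum_i\eta_x(S_i)$, so that $\E Z_x=ty_x$. Since $\binom{Cd}{Cl}\leq(e/\alpha)^{Cl}$, Lemma \ref{lem:entropy} gives $\sum_x\Var_\nu\eta_x\leq2Cl$. Property (ii) with $h=\eta_x$ then gives
\begin{equation}\label{eq:var}
\sum_x\Var Z_x\leq4Ctl.
\end{equation}

Every random variable $Z\geq0$ with mean $b$ and finite variance satisfies
\begin{equation}\label{eq:trunc}
\E\min\{1,Z\}\geq\min\{1,(1-1/C)b\}-\tfrac C2\Var Z.
\end{equation}
To check this, use $(u-\delta)_+\leq u^2/(4\delta)$ for $\delta>0$. If $b\leq1/2$, then
\[
\min\{1,Z\}\geq Z-(Z-b-\tfrac12)_+\geq Z-\tfrac12(Z-b)^2.
\]
If $b>1/2$, then $\min\{1,Z\}$ falls short of $\min\{1,(1-1/C)b\}$ by at most
\[
(b-Z-b/C)_+\leq\frac{C}{4b}(Z-b)^2\leq\frac C2(Z-b)^2.
\]
In both cases, taking expectations gives \eqref{eq:trunc}.

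Since $(1-1/C)(1-2/C)\geq1-3/C$, we also have
\[
\min\{1,(1-1/C)ty_x\}\geq\min\{1,(1-3/C)t\alpha\}-t\big((1-2/C)\alpha-y_x\big)_+.
\]
Sum over $x$, using property (i), \eqref{eq:trunc}, \eqref{eq:var} and Lemma \ref{lem:dist}:
\[
\E\Big|\bigcup_iS_i\Big|\geq\min\{1,(1-3/C)t\alpha\}\cdot n-Ctl/4-2C^2tl.
\]
Some outcome attains at least this expectation, and $C/4\leq C^2$.
\end{proof}

\subsection{Bounding the factor}

\begin{proof}[Proof of Theorem \ref{thm:sub}]
~\\
\textbf{Lower bound.}
By Theorem \ref{thm:add}, $\gamma\leq\Ladd=(m-g')/f(m)$ for some $m$ with $g'<m\leq d'$. On a set of $m$ items, let $V(S):=\lceil|S|/f(m)\rceil$. This valuation is subadditive, and it has $\mu_{l,d}=1$ and $\mu_{l',d'}=\lceil\Ladd\rceil$.

For the upper bounds, let $\F$ be an unavoidable family on $[d']$. We bound the number of members needed to leave at most $g'$ elements uncovered. If $l=d$, then $[d']\in\F$ and one member suffices. So assume $l<d$.

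\medskip\noindent
\textbf{Part (a).}
If $m$ elements are still uncovered, then some member of $\F$ contains at least $f(m)$ of them: deal $[d']$ into $d$ parts, starting with these elements, and take an $l$-union in $\F$. Call the addition of such a member a \emph{greedy step}.

Suppose $\alpha'\leq0.98$. If $g'<m\leq d$, a greedy step leaves at most $g\leq g'$ elements uncovered. If $m>d$, it covers at least $l\lfloor m/d\rfloor\geq\alpha m/2$ new elements. Thus $\lceil8\gamma\rceil$ steps leave at most $\max\{g',d'e^{-4\alpha'}\}$ elements uncovered. This maximum equals $g'$, because $e^{-4u}\leq1-u$ for $u\in[0,0.98]$.

Suppose $\alpha'>0.98$. Apply Lemma \ref{lem:cover} with $C=6$ and $t=\lceil2/\alpha\rceil$. Since $tl\leq3d$, at most $324d$ elements remain uncovered. Continue with greedy steps. By \eqref{eq:f}, each step multiplies $(m-g)_+$ by at most $1-\alpha$, so after $\lceil\ln(324)/\alpha\rceil$ steps we have $m-g\leq d$. By \eqref{eq:f} again, each further step covers at least $\min(l,m-g)$ new elements. After $\lceil1/\alpha\rceil$ more steps, $m\leq g\leq g'$. The number of members used is at most
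\[
\frac{3+\ln324}{\alpha}+3\leq\frac{8.8}{\alpha}+3\leq9\gamma+3.
\]

\medskip\noindent
\textbf{Part (b).}
Apply Lemma \ref{lem:cover} with $t=\lceil(1+\eps)\gamma\rceil$ and $C=\lceil9/\eps\rceil\leq10/\eps$. Here $tl\leq(1+\eps)\alpha'd+l\leq3d$. The bound in the lemma is the smaller of the following two quantities, and both are at least $l'$:
\begin{align*}
d'-3C^2tl&\geq d'-900d/\eps^2\geq d'-g'=l',\\
t\alpha d'\Big(1-\frac3C-\frac{3C^2d}{d'}\Big)&\geq(1+\eps)\,l'\Big(1-\frac\eps3-\frac\eps6\Big)\geq l'.
\end{align*}

\medskip\noindent
\textbf{Part (c).}
We use shifting \cite{frankl}. Fix $a<b$ in $[d']$, and define a family $\F'$ as follows. A set containing both or neither of $a,b$ is in $\F'$ exactly when it is in $\F$. For $R\subseteq[d']\setminus\{a,b\}$, consider the two sets $R\cup\{a\}$ and $R\cup\{b\}$. Put the first in $\F'$ if both are in $\F$, and put the second in $\F'$ if at least one is in $\F$. Then $\F'$ is closed under taking subsets. It has two further properties.
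\begin{itemize}
\item \emph{If $t$ members of $\F'$ cover $l'$ elements, so do $t$ members of $\F$.} We may take the members to be disjoint, so at most one has the form $R\cup\{b\}$. That one is in $\F$ either before or after exchanging $a$ with $b$. All the others are in $\F$ both before and after the exchange.
\item \emph{$\F'$ is unavoidable.} Suppose a $d$-partition has no $l$-union in $\F'$. As $l\in\{1,d-1\}$, at most one of its $l$-unions has the form $R\cup\{a\}$. That one is outside $\F$ either before or after the exchange. All the others are outside $\F$ both before and after. So the partition, or its image under the exchange, has no $l$-union in $\F$, a contradiction.
\end{itemize}
Each shift that changes the family increases $\sum_{S\in\F}\sum_{x\in S}x$. We may therefore assume that no shift changes $\F$. In other words, a member stays in $\F$ when one of its elements is replaced by a larger element outside it.

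Deal $1,\dots,d'$ into $d$ parts and take an $l$-union $S\in\F$. Then $|S\cap[m]|\geq f(m)$ for all $m\in[d']$. Every $T\subseteq[d']$ with $|T\cap[m]|\leq f(m)$ for all $m\in[d']$ is in $\F$. Indeed, $|T|\leq|S|$, and the $i$-th smallest element of $T$ is at least that of $S$, so $T$ arises from $S$ by deleting and increasing elements.

Finally, deal the $l'$ elements $g'+1,\dots,d'$ into $t:=\lceil\Ladd\rceil$ sets. Each has at most $\lceil(m-g')_+/t\rceil$ elements in $[m]$, which is at most $f(m)$ by \eqref{eq:cond}. So all $t$ sets are in $\F$.
\end{proof}

Part (c) allows a subadditive agent to test all her claims, up to a factor of two, with one comparison.

\begin{corollary}
Let $0<a<1$ and $d:=\lceil1/a\rceil$. For every subadditive valuation and every pair with $l'/d'\leq a$, we have $\mu_{l',d'}\leq2\mu_{1,d}$.
\end{corollary}
\begin{proof}
Let $m\in[d']$ and $i:=\lfloor m/d\rfloor=f_{1,d}(m)$. Since $d\geq2$ and $a<1/(d-1)$,
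\[
m-g'\leq\alpha'm<\frac{m}{d-1}\leq\frac{id+d-1}{d-1}\leq2i+1.
\]
So \eqref{eq:cond} holds with $\lambda=2$. Hence $\Ladd\leq2$ and $g'\geq g$, and Theorem \ref{thm:sub}(c) applies.
\end{proof}

\section{Submodular vs.\ subadditive valuations}

The upper bounds of Theorem \ref{thm:sub} apply to submodular and XOS valuations too. For these classes, however, the rounding up of $\gamma>1$ disappears in the limit.

\begin{proposition}\label{prop:xos}
Fix $(l,d)$. As $g'\to\infty$, uniformly in $l'$,
\[
\max(1,\gamma)\leq\Lsm\leq\Lxos\leq\max(1,\gamma)+o(1).
\]
\end{proposition}
\begin{proof}
We have $\Lsm\geq\Ladd\geq\gamma$. The valuation $\min(1,|S|)$ on $\max(d,d')$ items shows that $\Lsm\geq1$.

The upper bound is trivial for $l=d$, so let $l<d$. Let $V$ be XOS and define $\F$ by \eqref{eq:family}. Each $l$-union of a uniformly random $d$-partition has distribution $\pi_\alpha$. Hence $\pi_\alpha(\F)\geq1/\binom dl\geq2^{-d}$.

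Fix $0<\eps<\alpha$. Put $b:=\min\{1,\max(\alpha,\alpha')+\eps\}$ and $\theta:=\alpha/b<1$. Draw $B\subseteq[d']$ from $\pi_b$, and form $S$ by keeping each element of $B$ independently with probability $\theta$. Then $S$ has distribution $\pi_\alpha$. The event $|B|\geq l'+\eps g'/2$ is certain if $b=1$. Otherwise, by Chebyshev's inequality, it fails with probability at most $4/(\eps^2d')$. So for large $g'$ we can fix a set $B$ with
\[
|B|\geq l'+\eps g'/2\qquad\text{and}\qquad\Pr[S\in\F\mid B]\geq2^{-d-1}.
\]

Let $\nu$ be the distribution of $S$ given this $B$ and given $S\in\F$. Lemma \ref{lem:entropy} on the ground set $B$, together with Jensen's inequality, gives $\sum_{x\in B}(y_x-\theta)^2\leq2(d+1)$. Thus at most $2(d+1)/\eps^2$ elements of $B$ have $y_x<\theta-\eps$. For large $g'$, some set $T\subseteq B$ of size $l'$ avoids them all.

Since $V$ is XOS, some additive valuation $w\leq V$ has $w(Y_T)=V(Y_T)\geq\mu_{l',d'}$. Then
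\[
\mu_{l,d}\geq\E_\nu V(Y_S)\geq\sum_{x\in T}y_x\,w(Y_x)\geq(\theta-\eps)\mu_{l',d'}.
\]
So $\Lxos\leq(\max(\alpha,\alpha')+\eps)/(\alpha-\eps)$ once $g'$ exceeds a threshold that depends only on $d$ and $\eps$. Letting $\eps\to0$ completes the proof.
\end{proof}

We have not determined $\Lsm$ and $\Lxos$ exactly for general finite parameters, nor $\Lsub$ for general $1<l<d-1$. The constants in Theorem \ref{thm:sub} are not optimized.

\section{Related Work}

The closest work is that of Segal-Halevi \cite{sh}, who defined dominance and proved \eqref{eq:sh}. The ideas of regrouping the bundles of an optimal partition and of testing on identical items come from his proof. The case $\lambda=1$ of \eqref{eq:cond} is his condition, since $f(m)-m$ is non-increasing.

Several other comparisons between shares are known. For additive valuations, Hosseini, Searns and Segal-Halevi \cite{hss} note that $\mu_{l,d}\geq l\,\mu_{1,d}$, which is the case $(l',d')=(1,d)$ of Theorem \ref{thm:add}. Babaioff, Ezra and Feige \cite{bef} call the largest $\mu_{l,d}$ with $l/d\leq a$ the \emph{pessimistic share}, and prove that for additive valuations it is at least half of their AnyPrice share. Garg and Sharma \cite{gs} study implications among many fairness notions. For subadditive agents with different valuations, a constant fraction of the $1$-out-of-$n$ share can be given to all $n$ agents \cite{constant}. That problem concerns disjoint bundles, whereas ours concerns the overlapping $l$-unions of one partition.

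Our proofs borrow several tools. Items arranged in a grid, with one partition for each direction, appear in the counterexamples of Kurokawa, Procaccia and Wang \cite{kpw}. Corollary \ref{cor:joint}(b) uses the fact that strictly monotone orderings have submodular representations, which was shown in \cite{bnt2}. The rounding in Lemma \ref{lem:couple} is due to Deville and Till\'e \cite{deville} and Srinivasan \cite{srinivasan}. Carrying its variance bound through an adaptive sequence of roundings was suggested by the theorem of Beigi and Gohari \cite{bg} that wirings of no-signaling boxes do not increase maximal correlation. The estimate on $D(u)$ in Lemma \ref{lem:entropy} is a weak form of the refined Pinsker inequality of Ordentlich and Weinberger \cite{ow}.

For $l=1$, our unavoidable families are the $d$-unavoidable complexes of topological combinatorics; see \cite{jojic}. After taking complements, the problem of covering by two members becomes the semi-strong coloring problem of Blais, Weinstein and Yoshida \cite{bwy}. Chung \cite{chung} solved that problem for shifted hypergraphs, and the last step in the proof of Theorem \ref{thm:sub}(c) is in the same spirit.

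\end{document}
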